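\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Minf}{\mathrm{MTL}^2_\infty}
\newcommand{\Mzero}{\mathrm{MTL}^2_0}
\newcommand{\Mind}{\mathrm{MTL}^2_{\mathrm{ind}}}
\newcommand{\Mbd}{\mathrm{MTL}^2_{\mathrm{bd}}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\clock}{\mathit{clock}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\per}{\mathit{per}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Finite proofs and decidability for a two-dimensional\\ metric temporal logic over the rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baratella and Masini gave an infinitary sequent calculus for a two-dimensional metric temporal logic and asked whether the logic is decidable. We show that finite proofs suffice over their canonical time flow, the nonnegative rationals with $q\mapsto q+1$. Once predecessor axioms are added, the infinitary rules can be replaced by induction axioms together with rules that introduce a fresh clock; induction alone is not enough. They can also be replaced by rules with a numerical side condition, and then all cut formulas are atomic or of two simple existential forms. Validity over the rationals is PSPACE-complete for unary and EXPSPACE-complete for binary interval bounds. The original calculus, which lacks the predecessor axioms, is incomplete for the rationals, and its provability problem (for sequents that may contain quantified relational formulas) is $\Pi^1_1$-complete.
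\end{abstract}

\section{Introduction}

A system observed at two time scales can be described by an external flow of time that carries an internal flow at each of its instants. Baratella and Masini \cite{BM} proposed a labelled sequent calculus, $\Minf$, for a metric temporal logic of such systems. It is built from two copies of their one-dimensional system $\mathrm{MTL}_\infty$ \cite{BM06}. Each flow is a dense ordering with a function that advances time by one unit. Sequents contain first-order formulas about the flows as well as labelled temporal formulas. The fact that every instant is passed after finitely many units is expressed by an infinite disjunction, whose left rule has infinitely many premisses.

The main theorem of that paper \cite[Theorem 5.3]{BM} is a dichotomy. A sequent either has a proof in which every cut formula is taken from the right-hand side of an axiom other than identity, or it has a \emph{canonical} countermodel, one in which all flows are the nonnegative rationals with $q\mapsto q+1$. The proof may be an infinite tree, and the theorem gives no means of telling which alternative holds. Decidability is left open in \cite{BM}, even in dimension one.

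In this paper we make the dichotomy finite and effective (Theorems~\ref{main} and~\ref{complexity}). We give two calculi with finite proofs, both sound and complete for canonical structures under the same restriction on cuts. The first, $\Mind$, is given by finitely many schemas. It takes as axioms the induction schemas which \cite{BM} derives from the infinitary rules, and it has rules allowing one to assume that a fresh letter changes its truth value once per time unit. We show that the calculus is incomplete without these rules. The second, $\Mbd$, allows one to assume that a term lies below an explicit bound that depends on the size of the sequent. It needs no cut on any formula containing a temporal operator. We also show that deciding between the two alternatives is PSPACE-complete when interval bounds are written in unary, and EXPSPACE-complete when they are written in binary.

One correction is needed along the way. In \cite{BM} the passage to the rationals rests on the claim that all countable flows of the kind considered there are isomorphic. This requires every instant beyond the first unit to have a predecessor, which the axioms do not guarantee. Indeed the dichotomy fails for $\Minf$ as it stands (Remark~\ref{counter}), so both of our calculi contain predecessor axioms. The difference is substantial: provability in $\Minf$ itself is $\Pi^1_1$-complete (Theorem~\ref{undec}), and the lower bound uses only first-order formulas about one flow. So the decidability question has a negative answer for the logic as defined in \cite{BM}, and a positive answer for the logic of canonical structures.

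We now turn to related work. Metric Interval Temporal Logic was shown to be EXPSPACE-complete by Alur, Feder and Henzinger \cite{AFH}, and its version with past operators was axiomatized by Schobbens, Raskin and Henzinger \cite{SRH}. Both results concern one real time flow on which truth values change finitely often in bounded intervals, and a language with \emph{until}. Here valuations are arbitrary and only unary future operators are available. Decidability without finite variability is due to Hirshfeld and Rabinovich \cite{HR}; see also \cite{LWW}. We make no claim of novelty for the decidability of the unlabelled one-dimensional fragment. Our procedure handles labels, quantified relational formulas and the second dimension as well, and the graph on which it runs is also what drives the completeness proofs.

Several of our tools are borrowed. Summarizing a formula by its first and last occurrences in each unit interval is an idea of Pandya and Shah \cite{PS}, who work with finite timed words. Our graph is a relative of the region graph \cite{AD}, and it is searched as in \cite{SC}. The two dimensions are separated as in the temporalization method of \cite{FG}. Rules with fresh letters go back to Gabbay \cite{Gab}; see also \cite{Rey}. The strategy of converting a model of definable induction into a standard model is familiar from Doets \cite{Doets}. Finally, J\"ager, Kretz and Studer \cite{JKS} used a small model property to truncate an infinitary rule for common knowledge, and $\Mbd$ follows their example.

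\medskip

Section~\ref{sinsem} fixes the language and its interpretation, and Section~\ref{cal} presents the calculi.

Section~\ref{onedim} contains the main constructions, all of which concern a single flow.

In Section~\ref{compl} we lift them to two dimensions and prove the main theorem.

Section~\ref{dec} settles the decision problems.

\section{Syntax and semantics}\label{sinsem}

The language is that of \cite{BM}. We write $\omega$ for the natural numbers, $\mathbb Q^+$ for the nonnegative rationals and $U$ for $\mathbb Q\cap[0,1[$.

\subsection{Syntax}

The \emph{internal relational} formulas are the first-order formulas with equality over a binary relation $<$, a unary function $f$ and a constant $c$. The \emph{external relational} formulas are formed in the same way from $<$, $F$, $C$ and upper case variables. We use $t,t'$ for internal terms and $S,T$ for external ones, and $S\le T$ abbreviates $S<T\lor S=T$.

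An \emph{interval} $I$ has endpoints $m<n$ with $m\in\omega$ and $n\in\omega\cup\{\infty\}$, and is open or closed at each finite endpoint. The \emph{temporal formulas} over a set of atoms are generated by the propositional connectives and the operators $\Box_I$. We put $\Diamond_I=\neg\Box_I\neg$. For \emph{internal} temporal formulas the atoms are the propositional letters, of which there are countably infinitely many. For \emph{external} temporal formulas the atoms are the expressions $t:\psi$, where $\psi$ is an internal temporal formula.

A \emph{finitary sequent} $\Gamma\vdash\Delta$ consists of two finite lists of formulas of the following kinds:
\begin{itemize}
\item external relational formulas;
\item formulas $T:\rho$, with $\rho$ internal relational;
\item formulas $T:\beta$, with $\beta$ external temporal.
\end{itemize}
We call $T:\eta$ \emph{atomic} if $\eta$ is an atomic relational formula or has the form $t:p$ with $p$ a letter. The \emph{size} of a sequent is its number of symbols, where a variable or letter counts as one symbol and interval endpoints are written in unary. The length of a term $T$ is $|T|$.

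The sequents of \cite{BM} may also contain $\bigvee_{n\in\omega}(T<F^n(C))$, the sentence $\forall X\bigvee_{n\in\omega}(X<F^n(C))$, and their internal counterparts. These formulas are not combined any further and are true in all structures of \cite{BM}. A sequent with one of them on the right is therefore valid, and one on the left can be deleted. So nothing is lost by stating our results for finitary sequents.

\subsection{Semantics}

A \emph{flow} is a tuple $(M,<,0,g)$, where $<$ is a dense linear ordering of $M$ with least element $0$, and $g:M\to M$ is strictly increasing and satisfies $a<g(a)$. We write $a+n$ for $g^n(a)$. The set $a+I$ is defined accordingly; for instance $a+[m,n[$ is $\{a':a+m\le a'<a+n\}$. A flow is
\begin{itemize}
\item \emph{Archimedean} if $\{0+n:n\in\omega\}$ is cofinal;
\item \emph{full} if the range of $g$ is $\{a:a\ge g(0)\}$.
\end{itemize}
The \emph{canonical} flow is $\mathbf Q=(\mathbb Q^+,<,0,q\mapsto q+1)$.

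A \emph{model} over a set of atoms is a flow together with an arbitrary set of points for each atom. The formula $\Box_I\varphi$ is true at $a$ if $\varphi$ is true throughout $a+I$.

A \emph{structure} consists of an external flow, an assignment of its points to the external variables and, for each of its points $a$, an \emph{internal model} $\mathbf N_a$ over the letters with its own assignment to the internal variables. We declare the atom $t:\psi$ true at $a$ if $\psi$ is true in $\mathbf N_a$ at the value of $t$. This defines the \emph{external model}. If $T$ has value $a$, then $T:\beta$ is true if $\beta$ is true at $a$ in the external model, and $T:\rho$ is true if $\rho$ holds in $\mathbf N_a$. A sequent $\Gamma\vdash\Delta$ is \emph{false} if all of $\Gamma$ is true and all of $\Delta$ is false.

A structure is called Archimedean, full, countable or canonical if all its flows are. The structures of \cite{BM} are exactly the Archimedean ones. A sequent is \emph{canonically valid} if it is false in no canonical structure.

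\begin{lemma}\label{iso}
Every countable, full, Archimedean flow is isomorphic to $\mathbf Q$.
\end{lemma}

\begin{proof}
By Cantor's theorem there is an order isomorphism $h$ from $U$ onto $[0,g(0)[$. By fullness $g$ maps each interval $[a,a'[$ onto $[g(a),g(a')[$. Hence $k+u\mapsto h(u)+k$, for $k\in\omega$ and $u\in U$, is an isomorphism from $\mathbf Q$ onto an initial segment. As the flow is Archimedean, this segment is everything.
\end{proof}

\begin{remark}\label{counter}
In \cite{BM} this lemma is used without the assumption of fullness. To see that the assumption matters, consider the sequent
\[
C:\Box_{]0,1[}\Box_{]1,2[}(c:p)\ \vdash\ C:\Box_{]1,3[}(c:p).
\]
It is canonically valid, because each $y\in\,]1,3[$ lies in $]x+1,x+2[$ for $x=(y-1)/2$. Now take as external flow $\mathbb Q^+$ with $g(0)=1$ and $g(a)=a+2$ for $a>0$ (ordinary addition). Take canonical internal flows, and let $c:p$ hold exactly at the points above $2$. The left-hand formula is true. The right-hand one is false, since $g(0)=1<2<5=g^3(0)$. This structure is Archimedean, so by soundness the sequent has no proof in $\Minf$. Thus neither alternative of \cite[Theorem 5.3]{BM} holds for it.
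\end{remark}

\section{Sequent calculi}\label{cal}

We display the external axioms and rules. Except where both versions are shown, each of them also has an \emph{internal version}. It is obtained by passing to internal terms and formulas and prefixing one and the same external label to all formulas outside the contexts $\Gamma,\Delta$. Axioms are taken in all their instances.

\subsection*{The common part}

The calculus $\Mzero$ has the identity axiom $A\vdash A$, cut, the structural rules, the rules of first-order sequent calculus \cite{Gir} for relational formulas, and the propositional rules for temporal formulas under a fixed label. Let $E_I(T,S)$ be the list of the one or two inequalities expressing $S\in T+I$; for $I=[m,n[$ these are $F^m(T)\le S$ and $S<F^n(T)$. The temporal rules are
\[
\frac{\Gamma,E_I(T,X)\vdash X:\beta,\Delta}{\Gamma\vdash T:\Box_I\beta,\Delta}
\qquad
\frac{\{\Gamma\vdash E,\Delta\}_{E\in E_I(T,S)}\qquad\Gamma,S:\beta\vdash\Delta}{\Gamma,T:\Box_I\beta\vdash\Delta}
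\]
where $X$ is not free in the conclusion. The order axioms are
\begin{gather*}
S<S\vdash{};\qquad S<T,\,T<T'\vdash S<T';\qquad \vdash S<T,\,S=T,\,T<S;\\
\vdash C<S,\,C=S;\qquad S<T\vdash\exists Z(S<Z\land Z<T);\\
\vdash S<F(S);\qquad S<T\vdash F(S)<F(T).
\end{gather*}
The equality axioms for relational formulas are $\vdash S=S$ and $S=T,\rho[S/Z]\vdash\rho[T/Z]$ with $\rho$ atomic. Those for external and internal labels are, respectively,
\[
S=T,\ S:\eta\vdash T:\eta\quad(S:\eta\text{ atomic});\qquad
T:t=t',\ T:t:p\vdash T:t':p.
\]
The last axiom is not displayed in \cite{BM}, but the countermodel construction there relies on it, so we count it as part of that system.

The calculus $\Minf$ is $\Mzero$ with the axiom $\vdash\bigvee_n(T<F^n(C))$ and the two rules for this disjunction. The left rule infers $\Gamma,\bigvee_n(T<F^n(C))\vdash\Delta$ from all the sequents $\Gamma,T<F^n(C)\vdash\Delta$, $n\in\omega$.

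\subsection*{Predecessor axioms}

These express fullness:
\[
F(C)<S\vdash\exists Z\,(F(Z)=S).
\]
Here, as in the density axiom, $Z$ does not occur in the displayed terms $S,T$.

\subsection*{Induction axioms and clock rules}

The induction axioms are $\vdash T:\ind(\alpha)$, where $\alpha$ is any temporal formula and
\[
\ind(\alpha)\ =\ \bigl(\alpha\land\Box_{[0,\infty[}(\alpha\to\Box_{[0,1]}\alpha)\bigr)\to\Box_{[0,\infty[}\alpha .
\]
For an atom $b$, let $\tick$ be $\Box_{[0,1[}b\lor\Box_{[0,1[}\neg b$, and let $\clock(b)$ be
\[
\tick\land\Box_{[0,\infty[}\Bigl(\Diamond_{[0,1[}\tick\land(\Box_{[0,1[}b\to\Box_{[1,2[}\neg b)\land(\Box_{[0,1[}\neg b\to\Box_{[1,2[}b)\Bigr).
\]
On $\mathbf Q$, this formula is true at $0$ if $b$ holds exactly at the points with even integer part. The external and internal clock rules are
\[
\frac{\Gamma,\ C:\clock(c:p)\vdash\Delta}{\Gamma\vdash\Delta}
\qquad\qquad
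\frac{\Gamma,\ T:c:\clock(p)\vdash\Delta}{\Gamma\vdash\Delta}
\]
where the letter $p$ does not occur in the conclusion.

\subsection*{Bounding rules}

Let $B(s)=2^{60s^3}$. If $\Gamma\vdash\Delta$ has size $s$, the external and internal bounding rules are
\[
\frac{\Gamma,\ T<F^N(C)\vdash\Delta}{\Gamma\vdash\Delta}
\qquad\qquad
\frac{\Gamma,\ T:t<f^N(c)\vdash\Delta}{\Gamma\vdash\Delta}
\]
where $N\ge B(s)+|T|$ in the first and $N\ge B(s)+|t|$ in the second.

\medskip

We can now define the two finitary calculi:
\begin{itemize}
\item $\Mind$ is $\Mzero$ with the predecessor axioms, the induction axioms and the clock rules;
\item $\Mbd$ is $\Mzero$ with the predecessor axioms and the bounding rules.
\end{itemize}
Their proofs are finite trees of finitary sequents.

A proof in any calculus is \emph{restricted} if each of its cut formulas occurs on the right of some axiom of that calculus other than identity. In a restricted proof in $\Mbd$, a cut formula is thus atomic, or $\exists Z(S<Z\land Z<T)$, or $\exists Z(F(Z)=S)$, or an internal version of one of the last two.

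The axioms of $\Mzero$ are true in all structures. If the conclusion of a rule of $\Mzero$ is false in a structure, then some premiss is false after changing at most the value of the eigenvariable. The predecessor axioms are true in full structures. The induction axioms are true in Archimedean structures, since the antecedent of $\ind(\alpha)$ at $a$ gives $\alpha$ on $[a,a+n]$ for all $n$.

\section{Underlying one-dimensional problems}\label{onedim}

Both levels of a sequent will be reduced to the following notion. A \emph{problem of order} $s\ge1$ consists of:
\begin{itemize}
\item a set $\Phi$ of at most $s$ temporal formulas, closed under subformulas, in which all finite interval endpoints are at most $s$ (atoms are not analysed);
\item a set $\Lambda$ of \emph{colours}, each being a set of atoms of $\Phi$;
\item a relational formula $\rho(x_1,\dots,x_r)$, with $r\le2s$, of quantifier depth at most $s$ and with at most $s$ occurrences of the function symbol in each term;
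\item subsets $\Phi_i^+,\Phi_i^-$ of $\Phi$, for $1\le i\le r$.
\end{itemize}
The colour of a point in a model is the set of atoms of $\Phi$ true there. A \emph{solution} is a model, possibly over further atoms, with points $a_1,\dots,a_r$ such that all points have their colour in $\Lambda$, the formula $\rho(a_1,\dots,a_r)$ holds, and at $a_i$ the formulas of $\Phi_i^+$ are true and those of $\Phi_i^-$ are false. It is \emph{canonical} if its flow is $\mathbf Q$.

Throughout this section we fix a problem of order $s$ and put $H=s2^s$.

\subsection{Relational formulas}

A full flow can be extended to the left by a copy of $[0,g(0)[$ for each negative integer. Then $g$ extends to an automorphism of a dense ordering without endpoints, and $a+h$ makes sense for all integers $h$. Let $\bar a,\bar a'$ be tuples of equal length from two full flows, and put $a_0=0$ and $a'_0=0$. We write $\bar a\equiv_k\bar a'$ if
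\[
a_i+h<a_j\iff a'_i+h<a'_j\qquad\text{for all $i,j\ge0$ and all integers $|h|\le k$.}
\]

\begin{lemma}\label{rel}
If $\bar a\equiv_H\bar a'$, then $\rho(\bar a)$ holds if and only if $\rho(\bar a')$ does. On $\mathbf Q$, the truth of $\rho$ at rationals given in binary can be decided in space polynomial in $s$ and the length of the input.
\end{lemma}

\begin{proof}
Suppose $\bar a\equiv_{2k}\bar a'$. Then $a_i+h\mapsto a'_i+h$, for $|h|\le k$, is an order isomorphism between finite sets containing $0$. Given a point $e$ of the first flow, choose $e'$ in the corresponding place relative to the second finite set. Then $e'\ge0$ and $\bar ae\equiv_k\bar a'e'$. The same works in the other direction. Since $\equiv_s$ preserves the atomic subformulas of $\rho$, induction shows that $\equiv_{s2^q}$ preserves its subformulas of quantifier depth $q$.

On $\mathbf Q$, suppose that the current parameters are multiples of $1/D$ and are at most $A$. Every place relative to the points $a_i+h$, $|h|\le H$, that contains a nonnegative rational contains a nonnegative multiple of $1/(2D)$ not exceeding $A+H+1$. So the next quantifier may be restricted to these numbers. A recursive evaluation then stores only polynomially many bits.
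\end{proof}

\subsection{Windows}

A \emph{window} $w$ consists of convex, possibly empty, sets $K_{j,\varphi}\subseteq U$, for $0\le j\le s$ and $\varphi\in\Phi$, and of a set $L\subseteq\Phi$. It is meant to describe $s+1$ consecutive unit intervals: $K_{j,\varphi}$ is the convex hull of the set where $\varphi$ fails in the $j$th of them, and $L$ lists the formulas that fail at some later point.

For $u\in U$, a colour $\lambda$ and $\varphi\in\Phi$ we define $w,u,\lambda\Vdash\varphi$. Atoms are evaluated by $\lambda$ and connectives as usual, while
\[
w,u,\lambda\nVdash\Box_I\varphi\iff
\begin{cases}
u+I\text{ meets }j+K_{j,\varphi}\text{ for some }j\le s,\text{ or}\\
I\text{ is unbounded and }\varphi\in L.
\end{cases}
\]
A \emph{colouring} of $w$ is a map $\chi:U\to\Lambda$ such that, for each $\varphi\in\Phi$, the set $K_{0,\varphi}$ is the convex hull in $U$ of $\{u:w,u,\chi(u)\nVdash\varphi\}$. A window $w'$ \emph{follows} $w$ if
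\[
K'_{j,\varphi}=K_{j+1,\varphi}\quad(j<s,\ \varphi\in\Phi)\qquad\text{and}\qquad L=L'\cup\{\varphi:K'_{s,\varphi}\ne\emptyset\}.
\]
A window \emph{serves} $\varphi$ if $\varphi\notin L$ or $K_{s,\varphi}\neq\emptyset$. An infinite sequence of windows is \emph{fair} if every $\varphi\in\Phi$ is served infinitely often.

Now take a model on a full flow with all colours in $\Lambda$, a point $t$ and an order isomorphism $h:U\to[t,t+1[$. Write $\pt{k,u}$ for $h(u)+k$. By fullness, $u\mapsto\pt{k,u}$ is an order isomorphism onto $[t+k,t+k+1[$. The windows $w_k$, $k\in\omega$, \emph{read from} $t$ are given by
\begin{align*}
K_{j,\varphi}(w_k)&=\text{the convex hull of }\{u:\varphi\text{ is false at }\pt{k+j,u}\},\\
L(w_k)&=\{\varphi:\varphi\text{ is false at some point}\ge t+k+s+1\}.
\end{align*}

\begin{lemma}\label{runs}
\begin{enumerate}
\item[\rm(1)] In the situation just described, let $\chi_k(u)$ be the colour of $\pt{k,u}$. Then $w_{k+1}$ follows $w_k$, the map $\chi_k$ is a colouring of $w_k$, and $\varphi\in\Phi$ is true at $\pt{k,u}$ if and only if $w_k,u,\chi_k(u)\Vdash\varphi$. If the flow is $\mathbf Q$, the sequence is fair.
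\item[\rm(2)] Let $(w_k)_{k\in\omega}$ be any fair sequence of windows, each following the previous one, and let $\chi_k$ be a colouring of $w_k$. Give the point $k+u$ of $\mathbf Q$ the colour $\chi_k(u)$. Then $\varphi\in\Phi$ is true at $k+u$ if and only if $w_k,u,\chi_k(u)\Vdash\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The endpoints of $I$ are distinct, and are integers when finite. So $u+I$ meets each $[j,j+1[$ in an initial or a final segment, possibly empty. Such a segment meets a subset of $[j,j+1[$ if and only if it meets its convex hull. Moreover $u+I$ is contained in $[0,s+1[$ if $I$ is bounded, and contains $[s+1,\infty[$ otherwise. Hence the clause for $\Box_I\varphi$ gives the correct truth value whenever the sets $K_{j,\varphi}$, and the membership of $\varphi$ in $L$, are as in the window read from the model.

This proves the equivalence in (1), and it follows that $\chi_k$ is a colouring. That $w_{k+1}$ follows $w_k$ is clear. On $\mathbf Q$, either $\varphi$ fails in infinitely many unit intervals or eventually $\varphi\notin L(w_k)$; this gives fairness.

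We prove (2) by induction on formulas, for all $k,u$ at once. Only the step from $\varphi$ to $\Box_I\varphi$ needs an argument. We have $K_{j,\varphi}(w_k)=K_{0,\varphi}(w_{k+j})$. By the induction hypothesis, this is the convex hull of $\{u:\varphi\text{ is false at }k+j+u\}$. If $\varphi$ fails at some point $\ge k+s+1$, then $K_{s,\varphi}(w_l)\ne\emptyset$ for some $l>k$, and so $\varphi\in L(w_k)$. If it does not, then $K_{s,\varphi}(w_l)=\emptyset$ for all $l>k$. In that case $\varphi\in L(w_k)$ would imply $\varphi\in L(w_l)$ for all $l>k$, against fairness. So the first paragraph applies.
\end{proof}

An \emph{$r$-marked} window also has \emph{markers} $u_1,\dots,u_r\in U$, and a marked window that follows it must have the same markers. The order automorphisms of $U$ act on marked windows and on colourings. They preserve all the notions above, since the clause for $\Box_I$ only compares $u$ with elements of the sets $K_{j,\varphi}$.

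Let $G_r$ be the graph whose vertices are the orbits of the $r$-marked windows that have a colouring, with an edge $v\to v'$ if some member of $v'$ follows some member of $v$. The graph $G_0$ is defined in the same way without markers. If $v\to v'$, then \emph{every} member of $v$ is followed by a member of $v'$, as one sees by applying an automorphism. Therefore every path \emph{lifts} to a sequence of windows, each following the previous one, and the first window can be prescribed within its orbit.

The orbits have short descriptions. Consider the sets $K_{j,\varphi}$ and $\{u_i\}$ of a marked window; their number is $m\le(s+1)s+2s\le4s^2$. The \emph{position} of $u\in U$ consists of two bits for each of these sets, telling whether it has an element $\le u$ and whether it has an element $\ge u$. Each bit is monotone in $u$. So the points with a given position form a convex set, which we call a \emph{piece} if it is nonempty. There are at most $2m+1$ pieces, and their order is determined by their positions. By Cantor's theorem a piece has one of five order types, determined by whether it has more than one point, a least point and a greatest point.

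The \emph{code} of a marked window consists of $L$ and the list of the positions and order types of its pieces. Two marked windows lie in the same orbit if and only if they have the same code: match the pieces one by one. Counting the choices for $L$, the number of pieces, their order types and the places where the bits change, we see that the number $V$ of vertices of $G_r$ satisfies
\[
V\le2^s(2m+1)\,5^{2m+1}(2m+2)^{2m}\le2^s(10m+10)^{2m+1}\le2^{55s^3}.
\]
Here we used $10m+10\le50s^2\le2^{6s}$ and $2m+1\le9s^2$.

\subsection{Small solutions}

\begin{theorem}\label{small}
If a problem of order $s$ has a canonical solution, it has one with $a_1,\dots,a_r<B(s)$. Given an oracle for membership in $\Lambda$, the existence of a canonical solution can be decided in space polynomial in $s$ and the length of the remaining data.
\end{theorem}

\begin{proof}
Let $a_i=n_i+u_i$ with $n_i\in\omega$ and $u_i\in U$. By Lemma~\ref{runs} and path lifting, $\bar a$ is part of a canonical solution if and only if $\rho(\bar a)$ holds and
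\begin{itemize}
\item[$(*)$] $G_r$ has a fair path $v_0v_1\cdots$ such that $v_0$ contains a window with markers $u_1,\dots,u_r$, and each $v_k$ has a colouring that meets the requirements $\Phi_i^\pm$ at the $i$th marker for all $i$ with $n_i=k$.
\end{itemize}

Suppose that $n<n'$ are consecutive members of $\{0,n_1,\dots,n_r\}$ with $n'-n>H+V+1$. Then $v_k=v_l$ for some $k,l$ with $n+H<k<l<n'$. Delete $v_{k+1},\dots,v_l$, and subtract $l-k$ from each $n_i\ge n'$. Condition $(*)$ is preserved. Among $0,a_1,\dots,a_r$, distances on the same side of the gap are unchanged, and distances across it exceed $H$ both before and after. By Lemma~\ref{rel}, $\rho$ still holds. Repeating this we reach $a_i<2s(H+V+1)+1\le B(s)$ for all $i$.

For the algorithm, we first check that $G_r$ can be handled through codes. A list of order types has sum isomorphic to $U$ exactly when the first has a least point, the last has no greatest point, and none with a greatest point is immediately followed by one with a least point. So codes can be recognized. To test for an edge, we check the condition on $L$ and compare two codes: that of the first window without its sets $K_{0,\varphi}$, and that of the second without its sets $K_{s,\varphi}$. Both are computed by merging adjacent pieces.

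To test for a colouring, split off the endpoints of each piece. This divides $U$ into \emph{blocks}, each a single point or a convex set without endpoints. The value of a formula $\Box_I\varphi$ is constant on each block and can be read from the code. Given a colouring, select in each infinite block one colour used there and, for each $\varphi$ that fails somewhere in the block, the colour of a point where it fails. Recolour the block with the selected colours, using each on a dense subset. Each $\varphi$ now fails in the same blocks as before, and it does so densely in the infinite ones. As $K_{0,\varphi}$ is a union of blocks, it is still the convex hull of the set where $\varphi$ fails. Markers are one-point blocks and keep their colours. It thus suffices to guess one colour for each one-point block and at most $s+1$ for each other block, and to check them against $\Lambda$ and the code.

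The algorithm guesses $n_1,\dots,n_r<B(s)$ in binary, and $u_1,\dots,u_r$ among the multiples of $1/(r+1)$. This is no restriction, because an automorphism of $U$ applied in every unit interval is an automorphism of $\mathbf Q$. It checks $\rho(\bar a)$ by Lemma~\ref{rel}. It then guesses the path in $(*)$ one vertex at a time, with a binary counter, until all the $n_i$ have been passed. Finally it guesses a continuation to some vertex, and a cycle through that vertex on which every $\varphi\in\Phi$ is served. This takes polynomial space, and Savitch's theorem removes the nondeterminism.
\end{proof}

\subsection{From induction to canonical solutions}

Call a model \emph{good} if its flow is countable and full, every formula $\ind(\alpha)$ over its atoms is true at every point, and $\clock(b)$ is true at $0$ for some atom $b$. A good model need not be Archimedean.

\begin{theorem}\label{transfer}
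A problem that has a solution in a good model has a canonical solution.
\end{theorem}

\begin{proof}
Fix such a solution. We proceed in four steps.

\medskip\noindent\emph{Step 1: ticks.} Call a point a \emph{tick} if $\tick$ is true there. The point $0$ is a tick. If $t$ is a tick, so is $t+1$, and $b$ takes opposite constant values on $[t,t+1[$ and $[t+1,t+2[$. No $t'$ strictly between $t$ and $t+1$ is a tick, because $[t',t'+1[$ contains both $t'$ and $t+1$. Hence each interval $[a,a+1[$ contains exactly one tick.

If $t>0$ is a tick, then $t\ge0+1$, so $t-1$ belongs to the flow by fullness. The tick $t'$ in $[t-1,t[$ satisfies $t'+1\le t$, so $t'=t-1$. It follows that the intervals $[t,t+1[$, for $t$ a tick, partition the flow. Each of them is isomorphic to $U$.

For a tick $t$, let $v_t$ be the orbit of the first window read from $t$. It does not depend on the isomorphism $h$. By Lemma~\ref{runs}(1), $v_t\to v_{t+1}$ is an edge of $G_0$.

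\medskip\noindent\emph{Step 2: for each set $A$ of vertices of $G_0$ there is a temporal formula $\gamma_A$ that is true at a tick $t$ if and only if $v_{t+2}\in A$.}

Let $j\ge1$, and let $b_j$ be $b$ for even $j$ and $\neg b$ for odd $j$. With the relations $<$, $\le$, $\ge$, $>$ associate the intervals $]j-1,j[$, $]j-1,j]$, $[j,j+1[$, $]j,j+1[$ respectively. If $R$ is one of these relations and $I$ is its interval, put
\[
\Diamond_j^R\alpha\ =\ \bigl(b\land\Diamond_I(b_j\land\alpha)\bigr)\lor\bigl(\neg b\land\Diamond_I(\neg b_j\land\alpha)\bigr).
\]
Use the coordinates $\pt{k,u}$ based at a tick $t$. The set $\pt{k,u}+I$ consists of the points $\pt{k+j,u'}$ with $u'\mathrel Ru$, together with points of an adjacent unit interval, on which $b$ has the opposite value. Therefore
\[
\Diamond_j^R\alpha\text{ is true at }\pt{k,u}\iff\alpha\text{ is true at }\pt{k+j,u'}\text{ for some }u'\mathrel Ru .
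\]

Let $w_2$ be the third window read from $t$; its orbit is $v_{t+2}$. The two bits that locate $u$ relative to $K_{j,\varphi}(w_2)$ are the truth values of $\Diamond_{j+1}^{\le}\neg\varphi$ and $\Diamond_{j+1}^{\ge}\neg\varphi$ at $\pt{1,u}$. So for each possible position there is a formula $\nu$, independent of $t$, that is true at $\pt{1,u}$ exactly when $u$ has that position in $w_2$. Evaluated at $t$, the formulas
\begin{gather*}
\Diamond_{[0,1[}\Diamond_1^{\le}\nu,\qquad
\Diamond_{[0,1[}(\Diamond_1^{\le}\nu\land\Diamond_1^{>}\nu),\\
\Diamond_{[0,1[}(\Diamond_1^{\le}\nu\land\neg\Diamond_1^{<}\nu),\qquad
\Diamond_{[0,1[}(\Diamond_1^{\ge}\nu\land\neg\Diamond_1^{>}\nu)
\end{gather*}
say, in turn, that there is a piece with this position, that it has more than one point, that it has a least point and that it has a greatest point. Also $\varphi\in L(w_2)$ if and only if $\Diamond_{[s+3,\infty[}\neg\varphi$ is true at $t$. These finitely many formulas determine the code of $w_2$, so a Boolean combination of them serves as $\gamma_A$.

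\medskip\noindent\emph{Step 3: if $0<t<t'$ are ticks, then $G_0$ has a path of positive length from $v_t$ to $v_{t'}$.}

Let $A$ consist of $v_{t+1}$ and all vertices reachable from it, and let $\alpha=\Diamond_{[0,1[}(\tick\land\gamma_A)$. Thus $\alpha$ is true at $a$ if and only if $\gamma_A$ is true at the first tick $\ge a$. If this tick is $t''$, then for any point of $[a,a+1]$ the corresponding tick is $t''$ or $t''+1$. Since $A$ is closed under edges, $\alpha\to\Box_{[0,1]}\alpha$ is true everywhere. Moreover $\alpha$ is true at $t-1$. By $\ind(\alpha)$ it is true at the tick $t'-2\ge t-1$, which means $v_{t'}\in A$.

\medskip\noindent\emph{Step 4: assembling a canonical solution.}

Put $a_0=0$, and let $t_i$ be the tick with $a_i\in[t_i,t_i+1[$. Call two ticks \emph{close} if one is obtained from the other by adding a natural number. This is an equivalence relation whose classes are convex sets of ticks, and it divides $t_0,\dots,t_r$ into groups. The \emph{stretch} of a group is the finite sequence of ticks from its least member to its greatest member plus $H$. Different stretches lie in different classes. By reading windows from the first tick of a stretch, we get a coloured window for each of its ticks, each following the previous one.

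We join these finite sequences in increasing order, starting with the stretch of $0$. Suppose that the sequence built so far ends in a member of $v_t$, where $t$ is the last tick of a stretch. Let the next stretch begin at $t'$, with window $w'$. Lift a path from $v_t$ to $v_{t'}$ given by Step 3, and colour its intermediate windows arbitrarily. The lift ends in $\pi(w')$ for some automorphism $\pi$ of $U$. From that window on, we continue with the image under $\pi$ of the whole coloured sequence of the next stretch.

After the last stretch we need a fair continuation. Let $W$ be the set of vertices that equal $v_t$ for arbitrarily large ticks $t$; it is nonempty because $G_0$ is finite. Each $\varphi\in\Phi$ is served by $v_t$ for arbitrarily large $t$. Indeed, if $\varphi$ fails at arbitrarily large points then $K_{s,\varphi}\neq\emptyset$ at arbitrarily large ticks, and otherwise $\varphi\notin L$ at all large ticks. So each $\varphi$ is served by a member of $W$. By Step 3, each member of $W$ can be reached by a path of positive length from every $v_t$ with $t>0$, and in particular from every member of $W$. Hence we can continue along an infinite path that visits each member of $W$ infinitely often. We lift and colour it.

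Lemma~\ref{runs}(2) turns the resulting sequence into a model on $\mathbf Q$ with all colours in $\Lambda$. Suppose that $a_i$ has $U$-coordinate $u_i$ in its stretch, that $\pi$ was applied to that stretch, and that the window of $t_i$ has received the index $k_i$. Put $a'_i=k_i+\pi(u_i)$, so that $a'_0=0$. By the two parts of Lemma~\ref{runs}, the same formulas of $\Phi$ are true at $a_i$ and at $a'_i$.

Within a group, the differences between ticks and the order of the $U$-coordinates are preserved, and hence so are all relations $a_i+h<a_j$. If $t_i$ belongs to an earlier group than $t_j$, then $a_i+H<a_j$; and $k_j\ge k_i+H+1$, so $a'_i+H<a'_j$ as well. Thus $\bar a\equiv_H\bar a'$, and $\rho(\bar a')$ holds by Lemma~\ref{rel}.
\end{proof}

\section{Countermodel construction and completeness}\label{compl}

\subsection{Separating the two dimensions}\label{separate}

Fix a finitary sequent $\Gamma\vdash\Delta$ of size $s$. Let $T_1,\dots,T_k$ be its external labels, and let $\Pi$ be the set of atoms $t:\psi$ of its external temporal formulas. We say that a formula of the sequent gets its \emph{refuting value} if it is true when it belongs to $\Gamma$ and false when it belongs to $\Delta$.

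For $\lambda\subseteq\Pi$ and $J\subseteq\{1,\dots,k\}$, let $P(\lambda,J)$ ask for an internal model and an assignment such that
\begin{itemize}
\item the true members of $\Pi$ are exactly those of $\lambda$;
\item each formula $T_j:\rho$ of the sequent, with $j\in J$ and $\rho$ relational, gets its refuting value when $\rho$ is evaluated in this model.
\end{itemize}
Introducing a new variable $y$ and an equation $y=t$ for each $t:\psi$ in $\Pi$, and allowing all colours, makes this a problem of order $s$. Let $\Lambda$ be the set of those $\lambda$ for which $P(\lambda,\emptyset)$ has a canonical solution.

A \emph{profile} $e$ is a partition of $\{1,\dots,k\}$ together with a set $\lambda_J\subseteq\Pi$ for each class $J$. Let $P_e$ ask for a model over $\Pi$ with all colours in $\Lambda$, and an assignment to the external variables, such that
\begin{itemize}
\item $T_i=T_j$ holds exactly when $i$ and $j$ are in the same class;
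\item the value of $T_j$ has colour $\lambda_J$ whenever $j\in J$;
\item the external relational formulas of the sequent, and its formulas $T_j:\beta$ with $\beta$ temporal, get their refuting values.
\end{itemize}
With a new variable for each $T_j$, this too is a problem of order $s$.

\begin{lemma}\label{two}
The following are equivalent:
\begin{enumerate}
\item[\rm(1)] $\Gamma\vdash\Delta$ is false in a canonical structure;
\item[\rm(2)] for some profile $e$, the problem $P_e$ and the problems $P(\lambda_J,J)$, for all classes $J$, have canonical solutions;
\item[\rm(3)] $\Gamma\vdash\Delta$ is false in a canonical structure in which all assignments, external and internal, take their values below $B(s)$.
\end{enumerate}
These conditions hold if $\Gamma\vdash\Delta$ is false in a structure whose external and internal models are all good.
\end{lemma}

\begin{proof}
Let the sequent be false in a structure that is canonical or has only good models. The values of the $T_j$ and their colours determine a profile $e$. The internal models solve the problems $P(\lambda_J,J)$, and also $P(\lambda,\emptyset)$ for every colour $\lambda$ that occurs in the external model. All these problems therefore have canonical solutions, by Theorem~\ref{transfer} in the second case. In particular all occurring colours are in $\Lambda$. So the external model solves $P_e$, which for the same reason has a canonical solution. This proves (2) in both cases.

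Assume (2). By Theorem~\ref{small}, all canonical solutions used below can be chosen with values below $B(s)$; variables that do not occur get the value $0$. Take a solution of $P_e$. To the common value of the $T_j$, $j\in J$, attach a solution of $P(\lambda_J,J)$. To every other point, of colour $\lambda$ say, attach a solution of $P(\lambda,\emptyset)$. In the resulting structure the members of $\Pi$ true at a point are those of its colour. So every formula of the sequent gets its refuting value, and (3) holds. Clearly (3) implies (1).
\end{proof}

\subsection{The term structure}

The next lemma is a variant of the reduction tree argument of \cite[Section 5]{BM} and \cite{Gir}. We include the proof because we need it for several calculi.

\begin{lemma}\label{term}
Consider $\Minf$, with or without the predecessor axioms, or $\Mind$, or $\Mbd$. A finitary sequent that has no restricted proof is false in a countable structure with the following properties:
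\begin{enumerate}
\item[\rm(1)] if the calculus has the predecessor axioms, the structure is full;
\item[\rm(2)] if it has the infinitary rules or the bounding rules, the structure is Archimedean;
\item[\rm(3)] if it is $\Mind$, the external and internal models are all good.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a sequent \emph{open} if it has no restricted proof. Starting from the given sequent, we build an increasing chain of open finitary sequents. We schedule each of the following countably many tasks infinitely often, and skip a task when it does not apply to the current sequent $\Gamma\vdash\Delta$.
\begin{enumerate}
\item[(a)] Given a finitary axiom other than identity whose left-hand side is contained in $\Gamma$, add one of its right-hand formulas to $\Gamma$. Some choice leaves the sequent open. Otherwise, structural rules and cuts on those formulas would give a restricted proof of $\Gamma\vdash\Delta$.
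\item[(b)] Given a formula of the sequent, a logical rule introducing it on its side and, if the rule needs one, a term, apply the rule backwards and pass to an open premiss. The principal formula is kept, and any eigenvariable is chosen fresh.
\item[(c)] In case (2), given $T$, add a formula $T<F^N(C)$ to $\Gamma$; and given $T$ and $t$, add a formula $T:t<f^N(c)$. With the bounding rules, every large $N$ leaves the sequent open. With the infinitary rules some $N$ does, since otherwise the left rule for the disjunction and a cut with its axiom would give a restricted proof.
\item[(d)] In case (3), apply the external clock rule backwards with a fresh letter; and given $T$, do the same with the internal clock rule for $T$.
\end{enumerate}
Let $\overline\Gamma$ and $\overline\Delta$ be the unions of the left-hand and the right-hand sides. They are disjoint, by the identity axiom.

Put $S\sim T$ if $S=T$ is in $\overline\Gamma$. By (a) and the equality axioms, this is an equivalence relation compatible with $F$ and with the membership of atomic formulas in $\overline\Gamma$. The external points are the $\sim$-classes of terms, ordered by the formulas $S<T$ in $\overline\Gamma$. Over the class of $T$, the internal points are the internal terms modulo the equations $T:t=t'$ in $\overline\Gamma$. They are ordered by the formulas $T:t<t'$ in $\overline\Gamma$, and $p$ holds at the class of $t$ if $T:t:p$ is in $\overline\Gamma$. The equality axioms make this well defined and independent of the representative $T$. Function symbols act on terms, and each variable is assigned its own class. Then every point is the value of a term, and an atomic formula is true if and only if it is in $\overline\Gamma$.

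We claim that all of $\overline\Gamma$ is true and all of $\overline\Delta$ is false. This is proved by induction, first for relational formulas of both levels, then for formulas $T:t:\psi$, and then for formulas $T:\beta$. Connectives and quantifiers are handled by (b) in the usual way. Let $T:\Box_I\beta$ be in $\overline\Gamma$, and let $S$ denote a point of $T+I$. The formulas of $E_I(T,S)$ are true and hence not in $\overline\Delta$. By (b), $S:\beta$ is in $\overline\Gamma$, so it is true. If instead $T:\Box_I\beta$ is in $\overline\Delta$, then for some $X$ the list $E_I(T,X)$ lies in $\overline\Gamma$ and $X:\beta$ lies in $\overline\Delta$, so $T:\Box_I\beta$ is false. Internal operators are treated in the same way. This proves the claim, and in particular the given sequent is false.

The left-hand side of every finitary axiom other than identity consists of atomic formulas. If they are true, they are in $\overline\Gamma$, so by (a) and the claim some right-hand formula is true. Hence all these axioms are true. Since all points are values of terms, we have indeed defined flows, and (1) holds. Task (c) gives (2). The induction axioms and task (d) give (3).
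\end{proof}

\subsection{Completeness}

We are ready for the main result.

\begin{theorem}\label{main}
For every finitary sequent $\Gamma\vdash\Delta$ of size $s$, one and only one of two alternatives occurs:
\begin{enumerate}
\item[\rm(1)] $\Gamma\vdash\Delta$ has a finite restricted proof in $\Mind$, and also a finite restricted proof in $\Mbd$;
\item[\rm(2)] $\Gamma\vdash\Delta$ is false in a canonical structure in which all variables, external and internal, have values below $2^{60s^3}$.
\end{enumerate}
In the second case it has no proof in either calculus, even with arbitrary cuts.
\end{theorem}

\begin{proof}
We first show that provable sequents are canonically valid. By the observations at the end of Section~\ref{cal}, only the clock and bounding rules need attention. Let the conclusion of such a rule be false in a canonical structure.

For the external clock rule, redefine the fresh letter $p$ so that $c:p$ holds exactly at the external points with even integer part. For the internal one, redefine $p$ in the internal model at $T$ so that it holds exactly at the points with even integer part. The conclusion is unaffected and the premiss becomes false.

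For a bounding rule whose conclusion has size $s'$, pass to the structure given by Lemma~\ref{two}(3). There each external term $T$ has a value below $B(s')+|T|$, and each internal term $t$ has a value below $B(s')+|t|$ in every internal model. So the premiss is false. This proves the last assertion, and the two alternatives exclude each other.

Now suppose that (1) fails. If there is no restricted proof in $\Mind$, then by Lemma~\ref{term} the sequent is false in a structure all of whose models are good. If there is none in $\Mbd$, it is false in a countable, full, Archimedean structure, which by Lemma~\ref{iso} may be taken to be canonical. In both cases Lemma~\ref{two} yields (2).
\end{proof}

\begin{remark}
Lemmas~\ref{term} and~\ref{iso} also show that \cite[Theorem 5.3]{BM} becomes true when the predecessor axioms are added to $\Minf$.
\end{remark}

\begin{remark}
The bound in (2) cannot be lowered to $2^{o(s)}$. Following the usual doubling construction, let $\theta_0(X,Y)$ be $F(X)=Y$ and let $\theta_{k+1}(X,Y)$ be
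\[
\exists Z\,\forall X'\,\forall Y'\bigl(((X'=X\land Y'=Z)\lor(X'=Z\land Y'=Y))\to\theta_k(X',Y')\bigr).
\]
The sequent $\theta_k(C,X)\vdash{}$ has size $O(k)$, and it is false in a canonical structure exactly when $X$ has the value $2^k$.
\end{remark}

It is natural to ask whether the induction axioms alone could replace the infinitary rules. They cannot. For an atom $A$, put
\[
\per(A)\ =\ \Box_{[0,\infty[}\bigl(A\to(\Box_{]0,1[}\neg A\land\Diamond_{]0,1]}A)\bigr).
\]
On $\mathbf Q$, if $\per(A)$ is true at $0$ and $A$ is true at $a$, then the points $\ge a$ satisfying $A$ are exactly the points $a+n$, $n\in\omega$.

\begin{proposition}\label{noclock}
Without its external clock rule, $\Mind$ fails to prove some canonically valid sequent, even with arbitrary cuts.
\end{proposition}

\begin{proof}
Let $A_i$ be $c:p_i$, for $i=0,1,2$. Consider the sequent with empty right-hand side and with left-hand side
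\begin{gather*}
C:A_0\land\per(A_0)\land\per(A_1)\land\per(A_2),\qquad X:A_1,\qquad Y:A_2,\\
Z:A_0,\qquad Y':A_2,\qquad X':A_1,\\
C<X<Y<F(C)<Z<Y'<X'<F(Z).
\end{gather*}
If these formulas were true in a canonical structure, $Z$ would be an integer, and we would have $X'=X+Z$ and $Y'=Y+Z$. This contradicts $Y'<X'$. So the sequent is canonically valid.

Let $M$ be $\mathbb Q^+$ followed by a copy of $\mathbb Q$, with $g$ adding $1$ in each part. This is a full flow. Divide it into four classes. In the first part, $D_0,D_1,D_2$ contain the points with fractional part $0,\frac13,\frac23$ respectively. In the second part they contain the points with fractional part $0,\frac23,\frac13$ respectively. The class $D_3$ contains all other points. Let $\mathcal K$ be the family of structures with external flow $M$ and canonical internal flows, in which the internal model and its assignment depend only on the class of the external point.

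In a member of $\mathcal K$, every external temporal formula defines a union of classes. For atoms this holds by definition, and it is preserved by the connectives. The operator $\Diamond_I$ distributes over unions, and it sends $D_i$ to $M\setminus D_i$ if $i\le2$ and $I$ has the form $]m,m+1[$, and to $M$ in all other cases. Now each interval $[a,a+1]$ meets all four classes. So if the antecedent of $\ind(\alpha)$ is true at some point, then $\alpha$ is true everywhere. Hence all axioms of $\Mind$ are true throughout $\mathcal K$.

All rules except the external clock rule preserve truth throughout $\mathcal K$. Indeed, the change of an internal eigenvariable or of a fresh letter that is needed at one external point can be made at all points of its class. But our sequent is false in a member of $\mathcal K$. Let $A_i$ define $D_i$, give $X,Y$ the values $\frac13,\frac23$ in the first part, and give $Z,Y',X'$ the values $0,\frac13,\frac23$ in the second.
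\end{proof}

\section{Decision problems}\label{dec}

\begin{theorem}\label{complexity}
Deciding which alternative of Theorem~\ref{main} holds for a given finitary sequent is {\rm PSPACE}-complete if interval endpoints are written in unary, and {\rm EXPSPACE}-complete if they are written in binary.
\end{theorem}

\begin{proof}
For unary endpoints, we run through all profiles and test condition (2) of Lemma~\ref{two} by Theorem~\ref{small}. The problems $P(\lambda,J)$ allow all colours and need no oracle. An oracle query for $P_e$ is a problem $P(\lambda,\emptyset)$, and is answered in polynomial space. So the whole test takes polynomial space. Rewriting binary endpoints in unary gives the exponential space bound.

A quantified Boolean formula becomes a relational sentence when its $i$th variable is replaced by $X_i=C$. This proves PSPACE-hardness.

For binary endpoints we use a standard encoding; compare \cite{AFH,PS}. Take a deterministic one-tape machine working in exponential space, and an input of length $n\ge1$. Write its configurations as words of a common length $W>n+1$, exponential in a polynomial of $n$. Each begins with $\#$, the state is attached to the scanned symbol, and a halting configuration is repeated forever. In the concatenation $d_0d_1\cdots$ of the successive configurations we have $d_{j+W+1}=\delta(d_j,d_{j+1},d_{j+2})$, for a function $\delta$ that depends only on the machine.

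Use an external atom of the form $c:p$ for each symbol, and one more such atom $A$. Put $\bigcirc^k\alpha=\Diamond_{[k,k+1[}(A\land\alpha)$. Let $\beta$ be the conjunction of the following formulas:
\begin{itemize}
\item $A\land\per(A)$, which at $0$ forces $A$ to define $\omega$;
\item $\Box_{[0,\infty[}(A\to\text{exactly one symbol holds})$;
\item $\bigcirc^kd_k$ for $k\le n$, $\ \Box_{[n+1,W[}(A\to\text{blank})$ and $\bigcirc^W\#$;
\item $\Box_{[0,\infty[}((A\land d\land\bigcirc^1d'\land\bigcirc^2d'')\to\bigcirc^{W+1}\delta(d,d',d''))$ for all symbols $d,d',d''$;
\item $\Diamond_{[0,\infty[}(A\land\text{a symbol with an accepting state holds})$.
\end{itemize}
In binary notation $\beta$ has polynomial length. The first four items force the symbol at each integer $j$ to be $d_j$. So $C:\beta\vdash{}$ is canonically valid if and only if the machine does not accept.
\end{proof}

Without the predecessor axioms the picture is very different. The points outside the range of $g$ form a definable set, and we use it to simulate unary predicates. A grid can then be encoded with one diagonal per time unit, much as computations are encoded in \cite{AH}. We rely on the following theorem of Harel \cite{Har}. Given a finite set of tile types with horizontal and vertical matching conditions, and a designated type, it is $\Sigma^1_1$-complete to decide whether there is a \emph{recurrent} tiling, that is, a tiling of $\omega\times\omega$ in which the designated type occurs infinitely often in the first column.

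\begin{theorem}\label{undec}
The set of finitary sequents provable in $\Minf$ coincides with the set of those true in all Archimedean structures, and it is $\Pi^1_1$-complete. Hardness holds already for sequents $\theta\vdash{}$ with $\theta$ an external relational sentence.
\end{theorem}

\begin{proof}
The two sets coincide by soundness and Lemma~\ref{term}; this is \cite[Corollary 5.2]{BM}. The provable sequents form the least set that satisfies an arithmetical closure condition, so this set is $\Pi^1_1$.

Given an instance of the tiling problem, number the pairs consisting of a tile type and a bit as $1,\dots,m$. Call a point of a flow \emph{new} if it is not in the range of $g$. Call $a$ a \emph{left limit} if every interval $]a',a[$ with $a'<a$ contains a new point, and define \emph{right limits} symmetrically. For $1\le l\le m$, say that $a$ has \emph{mark} $l$ if $a$ is a left limit and there is a right limit $a'>a$ such that $]a,a'[$ contains exactly $l$ new points. All this is first-order. A point with a mark carries the corresponding tile type, and is \emph{flagged} if the corresponding bit is $1$. Let $\theta$ state the following.
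\begin{enumerate}
\item[(a)] No point has two marks.
\item[(b)] If $a$ is marked, then $g(a)$ is marked and there is a least marked point above $g(a)$, which we denote by $e(a)$.
\item[(c)] If $a$ is marked, then $g(e(a))=e(g(a))$, and the tile of $a$ matches that of $e(a)$ horizontally and that of $g(a)$ vertically.
\item[(d)] If $a$ is flagged, then $g(a)$ is flagged and no point strictly between them is.
\item[(e)] There are arbitrarily large flagged points that carry the designated type.
\end{enumerate}

Suppose that $\theta$ holds in an Archimedean flow, and let $a$ be flagged. By (a)--(c), placing at $(i,j)$ the tile of $e^i(g^j(a))$ gives a tiling. By (d) and the Archimedean property, the flagged points $\ge a$ are exactly the points $g^j(a)$. By (e) the tiling is recurrent.

Conversely, take a recurrent tiling, and put
\[
a_{ij}=i+j+2-\frac1{i+2}\qquad(i,j\in\omega).
\]
Then $a_{ij}+1=a_{i,j+1}$, and the next of these points above $a_{i,j+1}$ is $a_{i+1,j}$. Let $l_{ij}$ be the number of the pair formed by the tile at $(i,j)$ and the bit that is $1$ exactly when $i=0$.

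Every bounded set contains only finitely many of the $a_{ij}$. Choose pairwise disjoint closed intervals, one for each $a_{ij}$, containing it in the interior and lying within $]i+j+1,i+j+2[$. In the interior of the interval of $a_{ij}$ choose a rational $a'_{ij}>a_{ij}$ and the following irrational numbers: a sequence increasing to $a_{ij}$, a sequence decreasing to $a'_{ij}$, and $l_{ij}$ points between $a_{ij}$ and $a'_{ij}$. There are only countably many choices to make, so we can give all these irrationals distinct fractional parts. Let $D$ be the set of all of them.

The set $M=\mathbb Q^+\cup(D+\omega)$, with the order of the reals and $g(a)=a+1$, is an Archimedean flow. Its new points are those of $U\cup D$. Above $1$, the left limits are the $a_{ij}$ and the right limits are the $a'_{ij}$. An open interval from a left limit to a larger right limit contains infinitely many new points, unless it is one of the intervals $]a_{ij},a'_{ij}[$. So the marked points are exactly the $a_{ij}$, and $a_{ij}$ has the single mark $l_{ij}$. Hence $\theta$ holds in $M$.

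Thus $\theta\vdash{}$ is true in all Archimedean structures if and only if there is no recurrent tiling.
\end{proof}

The sentence $\theta$ speaks of a single flow. So validity over Archimedean flows is also $\Pi^1_1$-hard for the one-dimensional language of $\mathrm{MTL}_\infty$, as it is described in \cite{BM}.

\section{Final remarks}

The two calculi of Theorem~\ref{main} have complementary merits. In $\Mind$ the only side conditions concern freshness, but restricted proofs may cut on induction formulas, which need not be subformulas of the end-sequent. In $\Mbd$ the cut formulas are very simple, but the soundness of the bounding rules rests on Theorem~\ref{small}, and the rules introduce long terms. We do not know of a complete finitary calculus that combines both advantages.

Proposition~\ref{noclock} explains the role of the clock. Temporal formulas cannot in general detect the cyclic order of three periodic events, although on the rationals this order never changes. A clock makes such information definable, and so brings it within the reach of induction.

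Finally, the proof of Theorem~\ref{undec} uses quantified relational formulas in an essential way. It does not address the quantifier-free sequents over arbitrary Archimedean flows. By Remark~\ref{counter}, their validity problem differs from the one decided in Theorem~\ref{complexity}.

\end{document}
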